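\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\bibpunct{(}{)}{;}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{center}
{\LARGE A Short Proof of Nested-Threshold Optimality\\[4pt] in a Diffusion Model of Participant Inflow}\\[12pt]
{\small Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
\noindent Ata, Lee and Tongarlak model the queue at a public health clinic as a reflected Brownian motion with negative drift. A manager can raise the drift through finitely many costly promotion activities, and also pays a linear holding cost and an idleness penalty. They prove that a nested-threshold policy minimizes long-run average cost, after a shooting argument that locates the solution of the Bellman equation. This paper gives a short, self-contained proof of their theorem. Because the holding cost is linear, a change of variables removes the unknown average cost from the Bellman equation and leaves one initial value problem with known data. Its solution, evaluated at the idleness penalty, is the optimal cost, and its increments give the thresholds. The verification step needs no moment estimates, and it shows that the policy is optimal among all nonanticipating controls.
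\end{abstract}

\section{Introduction}\label{sec:intro}

A clinic that relies on voluntary participants wastes capacity when its queue is empty and annoys them when the queue is long. Promotion brings in more participants, at a price. \citet{ALT} formulate this trade-off as the control of the drift of a reflected Brownian motion on $[0,\infty)$. The drift is negative without promotion, each of $K$ activities raises it at a constant unit cost, the holding cost is linear, and idleness is penalized at rate $p$. Their main result (Theorem~1 of that paper) is that a policy derived from the Bellman equation minimizes long-run average cost among stationary Markov policies whose drift is at most a certain negative level for long queues. The policy switches activities on, cheapest first, as the queue shortens.

Most of their proof is spent on the Bellman equation, which has an unknown constant $\beta$, one condition at the origin and another at infinity. They solve it from the origin for each $\beta$ and show that the solutions depend monotonically and continuously on $\beta$. They then sort the solutions into two classes, prove by a case analysis that both are nonempty, and show that the borderline solution has the right growth. The verification step rests on a further comparison with a reflected Brownian motion.

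We prove the same theorem without any of these steps. The constant $\beta$ and the queue length $z$ enter the Bellman equation only through $\beta-hz$, where $h$ is the holding cost rate. Regard this quantity as a function $B(y)$ of the marginal value $y$ of one more participant. The Bellman equation becomes
\[
B'(y)=\frac{h\sigma^2/2}{B(y)+\phi(y)},\qquad B(0)=\frac{h\sigma^2}{2|\theta_0|},
\]
where $\sigma^2$ is the variance parameter, $\theta_0$ is the drift without promotion, and $\phi$ is the conjugate of the promotion cost. No unknown constant remains. The optimal cost is $B(p)$, and an activity with unit cost $c_k$ should run exactly when $hz<B(p)-B(c_k)$.

The proof consists of one elementary lemma about this equation, the chain rule, and two applications of It\^o's formula. In the second application we multiply the derivative of the value function by $e^{-\varepsilon z}$. This makes the test function bounded, so competing controls need not be stable or Markov.

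\paragraph{Literature Review.}
The model, the Bellman equation and the optimality theorem are due to \citet{ALT}, and theirs is the only earlier proof that we know. They also show that the solution is eventually affine. That fact comes at the end of their construction and is the starting point of ours. We use none of their lemmas.

The closest precedent for our method is \citet{AHS}, who control the drift on a bounded interval without holding costs. They too take the marginal value as the independent variable and recover the solution by inversion. Their equation is separable, and the average cost is then found as the root of an integral condition. With a linear holding cost separability is lost, but the average cost can be absorbed into the unknown function, which is the observation used here. The functions $\phi$ and $\psi$ below follow \citet{GH}.

Related Bellman equations on the half-line are solved by \citet{AAZ} and \citet{XY}, and \citet[Appendix~D]{AHSi} give a closed form for a problem whose optimal policy uses two drift rates. \citet{BM} compute parametrized families of average-cost solutions by a differential equation in the parameter, a viewpoint close to our reading of $B$ as the optimal cost as a function of $p$. Finally, taming an unbounded function before applying It\^o's formula is a familiar device in ergodic control; see, for example, \citet{Ara}. We only choose a convenient form of it.

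\section{Model}\label{sec:model}

The data are $\sigma>0$, $h>0$, $p\ge0$, $\theta_0<0$, $\mu_1,\dots,\mu_K>0$ and $0<c_1<\dots<c_K$. These assumptions are in force throughout. Write
\[
a=\sigma^2/2,\qquad m=|\theta_0|,\qquad \theta_k=\theta_0+\mu_1+\dots+\mu_k,\qquad A=[\theta_0,\theta_K].
\]
Running activity $k$ at intensity $\delta_k\in[0,1]$ adds $\mu_k\delta_k$ to the drift and costs $c_k\mu_k\delta_k$ per unit of time. The least cost of achieving drift $x\in A$ is
\[
c(x)=\min\Big\{\sum_k c_k\mu_k\delta_k:\ \theta_0+\sum_k\mu_k\delta_k=x,\ \delta\in[0,1]^K\Big\}\ \ge 0,
\]
attained by using the cheapest activities first. We may therefore take the drift itself as the control.

Let $X$ be a $(0,\sigma^2)$ Brownian motion, started at zero, with respect to a filtration satisfying the usual conditions. A \emph{control} is any progressively measurable process $\theta$ with values in $A$. Given a constant $Z(0)\ge0$, the queue length $Z\ge 0$ and the cumulative idleness $L$ are determined by
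\begin{equation}\label{eq:state}
Z(t)=Z(0)+X(t)+\int_0^t\theta(s)\,ds+L(t),
\end{equation}
where $L$ is continuous and nondecreasing, $L(0)=0$, and $L$ increases only when $Z=0$; see \citet{Har}. The cumulative cost is
\[
\xi(t)=\int_0^t\big[c(\theta(s))+hZ(s)\big]ds+pL(t),
\]
and the objective is to minimize $\limsup_{t\to\infty}\E\,\xi(t)/t$.

Let $\phi(y)=\max_{x\in A}\{yx-c(x)\}$ for $y\in\R$, and let $\psi(y)$ be the smallest maximizer. Maximizing $\theta_0y+\sum_k\mu_k\delta_k(y-c_k)$ over each $\delta_k$ separately gives
\begin{equation}\label{eq:phi}
\phi(y)=-my+\sum_k\mu_k(y-c_k)^+,\qquad \psi(y)=\theta_0+\sum_k\mu_k1_{\{y>c_k\}}.
\end{equation}
In particular, $\phi$ is Lipschitz, and $\phi(y)+my$ is nondecreasing and vanishes for $y\le c_1$.

\section{Solution to the Diffusion Control Problem}\label{sec:solution}

The Bellman equation of \citet{ALT} asks for a constant $\beta$ and a function $v\in C^1[0,\infty)$ such that
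\begin{gather}
a\,v'(z)=\beta-hz+\phi(p-v(z)),\qquad z\ge0,\label{eq:bell}\\
v(0)=0,\qquad v\text{ is increasing},\qquad v(z)\sim hz/m\ \text{ as }z\to\infty.\label{eq:bc}
\end{gather}
Section~\ref{sec:bellman} solves it, Section~\ref{sec:verify} proves that the resulting policy is optimal, and Section~\ref{sec:thresholds} gives the thresholds.

\subsection{Solution to the Bellman Equation}\label{sec:bellman}

The substitution $y=p-v(z)$, $B(y)=\beta-hz$ suggests the following lemma.

\begin{lemma}\label{lem:B}
There is a $C^1$ bijection $B:\R\to\R$ with $B'>0$ such that
\begin{equation}\label{eq:B}
B'(y)\,\big[B(y)+\phi(y)\big]=ah\quad\text{for }y\in\R,\qquad B(y)=my+\frac{ah}{m}\quad\text{for }y\le c_1.
\end{equation}
\end{lemma}

\begin{proof}
Put $g=ah/m$ and consider
\[
B'(y)=\frac{ah}{\max\{B(y)+\phi(y),\,g\}},\qquad B(0)=g.
\]
The right side is bounded, continuous, and uniformly Lipschitz in $B$. So there is a unique $C^1$ solution on $\R$, and $0<B'\le m$. For $y\le c_1$ the solution is $my+g$, by substitution.

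Let $G=B+\phi$, so that $G=g$ on $(-\infty,c_1]$. On any interval where $G<g$ we have $B'=m$, and hence $G(y)=[B(y)-my]+[\phi(y)+my]$ is nondecreasing there. Thus $G$ can never fall below $g$. The maximum is therefore redundant, and \eqref{eq:B} holds. Finally, $G$ is Lipschitz, so $B'=ah/G$ is at least a positive multiple of $1/(1+y)$ for $y\ge0$. Hence $B$ is onto.
\end{proof}

\begin{proposition}\label{prop:bell}
A solution of \eqref{eq:bell}--\eqref{eq:bc} is
\[
\beta^*=B(p)>0,\qquad v^*(z)=p-B^{-1}(\beta^*-hz).
\]
Moreover, $v^*$ is strictly increasing, and it is affine for large $z$.
\end{proposition}

\begin{proof}
For any $\beta\in\R$ define
\begin{equation}\label{eq:u}
u_\beta(z)=p-B^{-1}(\beta-hz).
\end{equation}
With $y=p-u_\beta(z)$, the chain rule and \eqref{eq:B} give
\[
a\,u_\beta'(z)=\frac{ah}{B'(y)}=B(y)+\phi(y)=\beta-hz+\phi(p-u_\beta(z)).
\]
So $u_\beta$ solves \eqref{eq:bell} and $u_\beta'>0$. Once $\beta-hz\le B(c_1)$, the function $u_\beta$ is affine with slope $h/m$. Lastly, $u_\beta(0)=0$ when $\beta=B(p)$, and $B(p)\ge B(0)>0$.
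\end{proof}

\citet{ALT} define the optimal cost differently. Let $v_\beta$ be the solution of \eqref{eq:bell} with $v_\beta(0)=0$; it exists and is unique because $\phi$ is Lipschitz. They take the infimum of the set\footnote{Their definition of $\underline\beta$ leaves the range of $y$ unstated, and their appendix uses $[0,p]$. They work with $p>c_K$, and in that case the infimum of $\phi$ over $\R$ is the same whenever it is finite.}
\[
\mathcal I=\{\beta>\underline\beta:\ v_\beta\text{ increases strictly to }\infty\},\qquad \underline\beta=-\min_{0\le y\le p}\phi(y).
\]
The next proposition is not needed for optimality. It shows that our constant, function and policy are the same as theirs.

\begin{proposition}\label{prop:same}
We have $\beta^*=\min\mathcal I$ and $v^*=v_{\beta^*}$, and this pair is the only solution of \eqref{eq:bell}--\eqref{eq:bc}.
\end{proposition}

\begin{proof}
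Proposition~\ref{prop:bell} gives $v^*=v_{\beta^*}$. Since $\beta^*\ge B(y)>-\phi(y)$ for $y\in[0,p]$, it also gives $\beta^*\in\mathcal I$.

Suppose that $\beta\ne\beta^*$ and $v_\beta(z)\to\infty$. Let $d=v_\beta-u_\beta$, with $u_\beta$ as in \eqref{eq:u}. Distinct solutions of \eqref{eq:bell} cannot meet, so $d$ keeps the sign of $d(0)=B^{-1}(\beta)-p$, which is the sign of $\beta-\beta^*$. For large $z$ both solutions exceed $p$, so $ad'=md$ and $d(z)=De^{mz/a}$ with $D\neq0$. As $u_\beta$ is eventually affine and $v_\beta\to\infty$, we must have $D>0$. Thus $\beta>\beta^*$, and $v_\beta$ grows exponentially, which violates \eqref{eq:bc}.
\end{proof}

\subsection{The Candidate Policy and Its Optimality}\label{sec:verify}

The candidate policy uses the control $\theta(t)=\theta^*(Z(t))$, where
\begin{equation}\label{eq:policy}
\theta^*(z)=\psi(p-v^*(z)),\qquad z\ge0.
\end{equation}
The function $\theta^*$ is nonincreasing and equals $\theta_0$ for large $z$, so the policy is admissible in the sense of \citet{ALT}. That it defines a unique state process is a standard fact, which we check in Appendix~\ref{app}.

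\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:model}, and for any $Z(0)\ge0$, every control satisfies
\[
\liminf_{t\to\infty}\frac{\E\,\xi(t)}{t}\ge\beta^*,
\]
and the policy \eqref{eq:policy} satisfies $\lim_{t\to\infty}\E\,\xi(t)/t=\beta^*$. In particular, this policy is optimal.
\end{theorem}

\begin{proof}
Let $f(z)=\int_0^z(v^*(s)-p)\,ds$. By Proposition~\ref{prop:bell}, $f$ is bounded below and $0<f''\le C$ for some constant $C$. Hence $-p=f'(0)\le f'(z)\le Cz$. Write $\ell(x,z)=c(x)+hz\ge0$. Equation \eqref{eq:bell} and the definition of $\phi$ give
\begin{equation}\label{eq:hjb}
af''(z)+xf'(z)+\ell(x,z)\ge\beta^*\quad\text{for }x\in A,\qquad\text{with equality at }x=\theta^*(z).
\end{equation}
For any control and any $F\in C^2[0,\infty)$ with $F'(0)=-p$, It\^o's formula applied to \eqref{eq:state} yields
\begin{equation}\label{eq:ito}
\xi(t)+F(Z(t))=F(Z(0))+\int_0^t\big[aF''(Z)+\theta F'(Z)+\ell(\theta,Z)\big]ds+\int_0^tF'(Z)\,dX.
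\end{equation}

\emph{Upper bound.} Take the policy $\theta^*$ and $F=f$, so that the bracket in \eqref{eq:ito} equals $\beta^*$. Stopping at $\tau_n=\inf\{t:Z(t)\ge n\}$ and taking expectations gives
\[
\E\,\xi(t\wedge\tau_n)\le\beta^*t+f(Z(0))-\inf f.
\]
By monotone convergence the same bound holds for $\E\,\xi(t)$. Hence $\limsup_t\E\,\xi(t)/t\le\beta^*$.

\emph{Lower bound.} Take any control, fix $\varepsilon>0$, and let $F(z)=\int_0^ze^{-\varepsilon s}f'(s)\,ds$. Then $F$ and $F'$ are bounded, and $F'(0)=-p$. Using \eqref{eq:hjb}, and then $\ell\ge0$, $f'\le Cz$ and $e^{-\varepsilon z}\ge1-\varepsilon z$, we obtain for all $x\in A$ and $z\ge 0$
\begin{align*}
aF''+xF'+\ell&=e^{-\varepsilon z}\big(af''+xf'-a\varepsilon f'\big)+\ell\\
&\ge e^{-\varepsilon z}\beta^*+(1-e^{-\varepsilon z})\,\ell-a\varepsilon e^{-\varepsilon z}f'\\
&\ge\beta^*-\varepsilon(\beta^*+aC)\,z.
\end{align*}
The stochastic integral in \eqref{eq:ito} has a bounded integrand, so its mean is zero. Also $\int_0^tZ\,ds\le\xi(t)/h$. Therefore
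\[
\Big(1+\varepsilon\,\frac{\beta^*+aC}{h}\Big)\,\E\,\xi(t)\ \ge\ \beta^*t-2\sup|F|.
\]
Divide by $t$, let $t\to\infty$, and then let $\varepsilon\downarrow0$. This proves the lower bound, which applies to $\theta^*$ as well.
\end{proof}

By Proposition~\ref{prop:same}, Theorem~\ref{thm:main} contains Theorem~1 of \citet{ALT}.

\subsection{Further Characterization of the Optimal Policy}\label{sec:thresholds}

By \eqref{eq:phi}, the policy runs activity $k$ exactly when $p-v^*(z)>c_k$, that is, when $B(p)-hz>B(c_k)$. This gives the nested-threshold structure.

\begin{corollary}\label{cor:thresholds}
The optimal policy \eqref{eq:policy} runs activity $k$ at full intensity when $Z(t)<z_k$, and not at all otherwise, where
\[
z_k=\frac{\big(B(p)-B(c_k)\big)^+}{h},\qquad k=1,\dots,K.
\]
If $p>c_K$, then $0<z_K<\dots<z_1$, and the gaps $z_k-z_{k+1}$ do not depend on $p$.
\end{corollary}

The function $B$ does not involve $p$, so Theorem~\ref{thm:main} identifies $B(y)$ as the optimal cost under any idleness penalty $y\ge0$. Thus an activity should run when the current holding cost rate $hz$ is smaller than the amount that would be saved per unit of time if the idleness penalty were cut from $p$ to that activity's unit cost.

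The next proposition, proved in Appendix~\ref{app}, computes $B$ one interval at a time. Put $c_{K+1}=\infty$.

\begin{proposition}\label{prop:formula}
The function $G=B+\phi$ satisfies $G(c_1)=ah/m$. For $k=1,\dots,K$ and finite $y\in[c_k,c_{k+1}]$, the value $G(y)$ is the unique number with $G(y)\ge G(c_k)$ and $ah+\theta_kG(y)>0$ such that
\begin{equation}\label{eq:G}
y-c_k=\int_{G(c_k)}^{G(y)}\frac{u\,du}{ah+\theta_ku}.
\end{equation}
\end{proposition}

The integrand has antiderivative $u/\theta_k-(ah/\theta_k^2)\log(ah+\theta_ku)$ if $\theta_k\ne0$, and $u^2/(2ah)$ if $\theta_k=0$.

\section{A Numerical Example}\label{sec:example}

As a check, we take the instance in Section~4 of \citet{ALT}: $\sigma=2$, $h=3$, $p=100$, $(\theta_0,\dots,\theta_4)=(-1.5,-1,-0.3,-0.125,2.5)$ and $(c_1,\dots,c_4)=(5,8,20,50)$. Starting from $G(5)=4$ and solving \eqref{eq:G} four times gives the following values, rounded to two decimals.
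\begin{center}
\begin{tabular}{l|rrrrr}
$y$ & $c_1=5$ & $c_2=8$ & $c_3=20$ & $c_4=50$ & $p=100$\\ \hline
$G(y)$ & $4.00$ & $4.97$ & $10.46$ & $18.85$ & $148.55$\\
$\phi(y)$ & $-7.50$ & $-10.50$ & $-14.10$ & $-17.85$ & $107.15$\\
$B(y)$ & $11.50$ & $15.47$ & $24.56$ & $36.70$ & $41.40$\\
$z_k$ & $9.97$ & $8.64$ & $5.61$ & $1.57$ &
\end{tabular}
\end{center}
The value $B(100)\approx41.40$ agrees with the optimal cost $41.4$ reported there.

\section{Concluding Remarks}\label{sec:conclusion}

In this model, changing the average cost only translates the Bellman equation along the queue-length axis. A single trajectory therefore solves the problem for every idleness penalty, and no search over the average cost is needed. The reduction depends on the holding cost being linear and on the available drifts not depending on the state. We make no claim for nonlinear holding costs or for models with abandonment.

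\appendix
\section{Proofs}\label{app}

\paragraph{Existence and uniqueness of the state process under $\theta^*$.}
Let $\Gamma(Y)(t)=Y(t)+\sup_{s\le t}(-Y(s))^+$ be the reflection map. The closed-loop form of \eqref{eq:state} says that $Z=\Gamma(Y)$ and $L=Z-Y$, where
\[
dY(t)=\theta^*\big(\Gamma(Y)(t)\big)\,dt+dX(t),\qquad Y(0)=Z(0).
\]
The drift is a bounded predictable functional of the path, so Girsanov's theorem provides a weak solution. If two solutions are driven by the same $X$, then $Z-\tilde Z$ has finite variation and
\[
\tfrac12\,d(Z-\tilde Z)^2=(Z-\tilde Z)\big(\theta^*(Z)-\theta^*(\tilde Z)\big)dt-\tilde Z\,dL-Z\,d\tilde L\le0,
\]
because $\theta^*$ is nonincreasing. Hence $Z=\tilde Z$, and so $Y=\tilde Y$. By the Yamada--Watanabe theorem \citep[Chapter~IX, \S1]{RY}, weak existence and pathwise uniqueness for an equation with predictable path-dependent coefficients imply that it has a unique solution adapted to the given Brownian motion. \hfill$\square$

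\paragraph{Proof of Proposition~\ref{prop:formula}.}
By \eqref{eq:phi} and \eqref{eq:B}, we have $G>0$, $G(c_1)=ah/m$, and
\[
G'=\frac{ah+\theta_kG}{G}\qquad\text{on }(c_k,c_{k+1}).
\]
Suppose that $ah+\theta_{k-1}G(c_k)\ge0$, which holds with equality for $k=1$. Then $ah+\theta_kG(c_k)>0$. A zero of $ah+\theta_kG$ is an equilibrium of this autonomous equation and cannot be reached in finite time. So $ah+\theta_kG(y)>0$ for all finite $y\in[c_k,c_{k+1}]$, which continues the induction and shows that $G$ increases there. Separating variables gives \eqref{eq:G}. The integrand is positive on the stated range, so \eqref{eq:G} determines $G(y)$ uniquely. \hfill$\square$

\end{document}
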